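# NASH GAMES ON TRANSPORT NETWORKS WITH TIME-DEPENDENT VELOCITIES: APPROXIMATE EQUILIBRIA, POSITIVE NIKAIDO–ISODA GAPS, AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theory in [M. Hintermüller, T. Surowiec, and A. Kämmler, *SIAM J. Optim.*, 25 (2015), pp. 1826–1856] requires a compact control-to-state map, and its pipeline model is regularized by viscosity. It is shown that without viscosity even approximate equilibria can fail to exist. The games considered are linear-quadratic tracking games with pointwise constraints on networks of transport equations. If the velocities are piecewise constant in time or proportional to one another, the infimum of the Nikaido–Isoda merit function is always zero. For velocities whose reciprocals are sinusoids with a common period and rational parameters, a dichotomy is proved: the infimum is zero for all networks, horizons, and objectives if and only if an associated subgroup of $\mathrm{PSL}_2(\mathbb R)$ is not dense. The dense case includes arbitrarily weak modulations of a constant velocity. In that case, some game of two players with scalar box-constrained controls and strongly convex individual problems has a merit function bounded away from zero. The bound survives small changes of the objectives and the use of mixed strategies.

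**Key words.** generalized Nash equilibrium problem, approximate equilibrium, Nikaido–Isoda function, transport equation, pipeline network, viscosity, local spectral gap

**AMS subject classifications.** 49J, 91A, 35L, 37A, 47H

## 1. Introduction.

Markets for commodities carried by pipelines lead to games governed by hyperbolic equations. Such equations do not smooth their inputs: an oscillation in one player's control reaches the others undamped. This obstructs the usual fixed point arguments. One might hope that the obstruction concerns only exact equilibria, and that regularization still yields strategies from which no player can gain much. We show that this hope is false.

Hintermüller, Surowiec, and Kämmler [9] proved the existence of variational equilibria for jointly convex generalized Nash equilibrium problems (GNEPs) with a compact control-to-state map. They used the Nikaido–Isoda function as a merit function, and they modeled a gas pipeline by a viscous transport equation. Gas markets are studied further in [7]. General theories rely on weak continuity or monotonicity properties of the game; see, e.g., [10, 14]. Bongarti and Hintermüller [3] identify the lack of compactness as a central difficulty for hyperbolic GNEPs, and they prove existence under hypotheses which they verify for three models.

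We consider tracking games on networks of inviscid pipes whose velocities may depend on time. Approximate solvability turns out to be governed by the group generated by the maps that send departure times to arrival times. For sinusoidal profiles with rational parameters, Theorem 4.1 gives a necessary and sufficient condition. Suppose in addition that the modulation is weak and that no nominal travel time is a multiple of half the period. Then the condition becomes very simple: *all games have approximate equilibria if and only if the velocities are proportional to one another.* When the condition fails, there is a two-player game in which, at every strategy profile, some player can gain a fixed positive amount.

The closest earlier results lie outside optimal control. Lin and Sternfeld [11] showed that every noncompact closed convex subset of a Banach space has a Lipschitz self-map without approximate fixed points. Simon and Tomkowicz [12, 13] constructed Bayesian games without measurable approximate equilibria. From [12] we take the idea of propagating irregularity to all scales until it contradicts measurability. That argument uses independent coordinates of an infinite product space, whereas a pipeline offers only increasing maps of a single time variable. We replace independence by the expansion of projective maps [4, 5], combined with distance amplification as in [1]. Our positive result adapts an argument of Hellman and Levy [8] to shared state constraints.

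The counterexample has specially constructed objectives, and its horizon is not explicit. We do not decide the dense case for arbitrary real parameters.

Section 2 introduces the games. Section 3 gives sufficient conditions for approximate solvability, and section 4 proves the dichotomy. Section 5 treats weak modulations, the compactness assumption, mixed strategies, and viscosity.

## 2. Preliminary results.

### 2.1. General problem setting.

A *profile* is a measurable function $v:\mathbb R\to\mathbb R$ with $0<\inf v\le\sup v<\infty$. Fix profiles $v_1,\dots,v_E$. A *network* consists of finitely many pipes, where pipe $j$ has a profile $v_{e(j)}$. The state $y=(y_j)$ solves

$$
\partial_ty_j+v_{e(j)}(t)\,\partial_xy_j=0\ \text{ in }Q,\qquad y(0,t)=Ry(1,t)+Bu(t),\qquad y(x,0)=0, \tag{1}
$$

where $Q=(0,1)\times(0,T)$ and $u=(u_1,\dots,u_N)$. Player $i$ chooses $u_i\in L^2(0,T;\mathbb R^{m_i})$ and faces the problem

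$$
(\mathrm P_i)\qquad
\begin{aligned}
&\text{minimize } J_i(u):=\tfrac12\int_0^T|K^i(t)y(1,t)-y_d^i(t)|^2\,dt+\tfrac{\alpha_i}2\|u_i\|^2\\
&\text{s.t. (1)},\qquad a_i\le u_i\le b_i\ \text{ a.e. in }(0,T),\qquad y\le\psi\ \text{ a.e. in }Q.
\end{aligned}
$$

Unmarked norms are $L^2$-norms.

*Assumption* 2.1.

1. $R$ and $B$ are constant matrices.
2. $a_i\le0\le b_i$ and $\psi>0$ are constant vectors.
3. $K^i$ is a bounded measurable matrix function, $y_d^i$ is square integrable, and $\alpha_i\ge0$.

We solve (1) along characteristics. The *travel map* $\varphi_e$ is defined by

$$\int_t^{\varphi_e(t)}v_e(s)\,ds=1.$$

It is an increasing bi-Lipschitz bijection of $\mathbb R$. With all functions extended by zero to negative times,

$$y_j(1,t)=y_j\big(0,\varphi_{e(j)}^{-1}(t)\big). \tag{2}$$

Since travel times are bounded below, finitely many substitutions of (2) into (1) express $y$ in terms of $u$. We denote by $\Gamma$ the group generated by $\varphi_1,\dots,\varphi_E$.

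### 2.2. Examples.

*Example* 2.2. Suppose that the profiles are proportional, as is the case for constant velocities. In the variable $s=\int_0^tv_1$, all travel maps are translations. Hence $\Gamma$ is abelian.

*Example* 2.3. A periodic load cycle is described by the *sinusoidal profiles*

$$
v_e(t)=\frac{\sqrt{1-\kappa_e^2}}{\tau_e\,\big(1+\kappa_e\cos2\pi(t-\vartheta_e)\big)},\qquad \tau_e>0,\quad0\le\kappa_e<1. \tag{3}
$$

The mean of $v_e$ is $1/\tau_e$, so $\tau_e$ is the nominal travel time. We call the profiles *rational* if all $\tau_e,\kappa_e,\vartheta_e$ are rational.

Identify $t\in\mathbb R/\mathbb Z$ with the line through $(\cos\pi t,\sin\pi t)$, and put $\lambda_e=\sqrt{(1+\kappa_e)/(1-\kappa_e)}$. For $\vartheta_e=0$, the characteristic equation reads

$$\frac{dt}{dx}=\tau_e\big(\lambda_e\cos^2\pi t+\lambda_e^{-1}\sin^2\pi t\big).$$

This is the equation for the polar angle $\pi t$ of a solution of $\xi_1'=-\pi\tau_e\lambda_e^{-1}\xi_2$, $\xi_2'=\pi\tau_e\lambda_e\xi_1$. Consequently, $\varphi_e$ is a lift to $\mathbb R$ of the projective map with matrix

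$$
A_e=Q_e\begin{pmatrix}\cos\pi\tau_e&-\lambda_e^{-1}\sin\pi\tau_e\\ \lambda_e\sin\pi\tau_e&\cos\pi\tau_e\end{pmatrix}Q_e^{-1}, \tag{4}
$$

where $Q_e$ is the rotation by $\pi\vartheta_e$. Let $\Gamma_0\subset\mathrm{PSL}_2(\mathbb R)$ be the group generated by the $A_e$. For rational profiles, its matrices have algebraic entries.

Every subgroup of $\mathrm{PSL}_2(\mathbb R)$ is dense, discrete, or solvable. Indeed, it normalizes the Lie algebra of its closure, and every nonzero proper subalgebra of $\mathfrak{sl}_2(\mathbb R)$ has a solvable normalizer.

### 2.3. The Nikaido–Isoda gap.

Let $C$ be the set of controls satisfying all constraints. It is bounded, closed, and convex, and it contains $0$. As in [9], put

$$\widehat V(u):=\max_{w\in C}\sum_{i=1}^N\big[J_i(u)-J_i(w_i,u_{-i})\big],\qquad u\in C.$$

This function is nonnegative, and its zeros are the variational equilibria.

**Definition 2.4.** *The* gap *of the game is $\inf_{u\in C}\widehat V(u)$.*

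If $\widehat V(u)\le\varepsilon$, no feasible unilateral deviation gains more than $\varepsilon$. If the state constraint is redundant, $\widehat V(u)$ is the sum of the players' largest possible gains. A positive gap then excludes $\varepsilon$-Nash equilibria for all small $\varepsilon$.

With $F(u):=(\nabla_{u_i}J_i(u))_i$, convexity gives

$$\widehat V(u)\le\max_{w\in C}\,(F(u),u-w). \tag{5}$$

## 3. Approximate variational equilibria.

The game couples only times in the same $\Gamma$-orbit. If the orbits can be cut into finite pieces by removing a small set of times, Brouwer's theorem can be applied on each piece.

**Definition 3.1.** *The action of $\Gamma$ is* hyperfinite *if there are Borel equivalence relations $\mathcal R_1\subset\mathcal R_2\subset\cdots$ on $\mathbb R$, whose classes are finite subsets of orbits, such that $(t,gt)\in\bigcup_n\mathcal R_n$ for every $g\in\Gamma$ and almost every $t$.*

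**Theorem 3.2** (vanishing of the gap). *If the action of $\Gamma$ is hyperfinite, every game satisfying Assumption 2.1 has gap zero.*

*Proof.* Extend controls by zero outside $(0,T)$ and put $Hu:=y(0,\cdot)$. The state constraint is equivalent to $Hu\le\psi$ a.e. in $(0,T)$. By (2) and a change of variables, there is a finite symmetric set $W\subset\Gamma$ containing the identity such that

$$Hu(t)=\sum_{g\in W}H_gu(gt),\qquad F(u)(t)=f(t)+\sum_{g\in W}F_g(t)u(gt).$$

Here $H_g$ is constant, $F_g$ is bounded, and $f\in L^2$. Define

$$Z_n:=\{t\in(0,T):(t,gt)\notin\mathcal R_n\text{ for some }g\in W\},\qquad C_n:=\{u\in C:u=0\text{ on }Z_n\}.$$

Then $|Z_n|\to0$. For $u\in C_n$, the values $Hu(t)$ and $F(u)(t)$ involve only the values of $u$ on the $\mathcal R_n$-class $[t]$. Indeed, $gt\in(0,T)\setminus Z_n$ implies $gt\in[t]$, because $W$ is symmetric.

Let $D$ be the Borel set of least elements of the classes. A change of variables gives a positive Borel weight $\rho$ with

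$$\int_{\mathbb R}h\,dt=\int_D\sum_{t\in[s]}\rho(t)h(t)\,ds\qquad\text{for all }h\in L^1(\mathbb R).$$

On each class, the constraints defining $C_n$ describe a compact polytope containing $0$. By Brouwer's theorem, the variational inequality for $(\rho(t)F(u)(t))_{t\in[s]\cap(0,T)}$ on this polytope has a solution. The solution sets have a Borel graph and therefore admit a Lebesgue measurable selection. Integrating over $D$, we obtain $u^n\in C_n$ with

$$(F(u^n),w-u^n)\ge0\qquad\forall w\in C_n. \tag{6}$$

It remains to approximate $C$ by $C_n$. Fix $k\in\mathbb N$. Let $d(t)$ be the least $j\ge0$ with $t\in W^jZ_n$, or $\infty$ if there is none, and put $\zeta:=\min(1,d/k)$. Then $\zeta=0$ on $Z_n$, and $|\zeta(gt)-\zeta(t)|\le1/k$ for $g\in W$. Since $\psi>0$, every $w\in C$ satisfies

$$H(\zeta w)\le\zeta Hw+(c/k)\psi\le(1+c/k)\psi,$$

with $c$ independent of $w,k,n$. Hence $(1+c/k)^{-1}\zeta w\in C_n$. As $F$ is bounded on $C$, (5) and (6) yield

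$$\widehat V(u^n)\le c'\big(k^{-1}+|W^kZ_n|^{1/2}\big).$$

Let $n\to\infty$ and then $k\to\infty$. ∎

By [6], every amenable nonsingular action of a countable group is hyperfinite. This applies to actions of solvable groups. It also applies to a discrete subgroup of a Lie group $G$ acting on $G/P$, where $P$ is closed and solvable [15, section 4.3].

**Corollary 3.3.** *Every game satisfying Assumption 2.1 has gap zero in each of the following cases:*

1. *The profiles are proportional.*
2. *The profiles are piecewise constant, with finitely many jumps on bounded intervals.*
3. *The profiles are sinusoidal and $\Gamma_0$ is not dense.*

*Proof.* In case 1, $\Gamma$ is abelian. In case 2, the travel maps are piecewise affine. The orbits of $\Gamma$ thus lie in those of a countable group of affine maps, which is solvable. We intersect the finite relations for that group with the orbit relation of $\Gamma$.

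In case 3, $\Gamma$ is a central extension of $\Gamma_0$, so it is solvable if $\Gamma_0$ is. Otherwise $\Gamma_0$ is discrete. Then $\Gamma$ is discrete in the universal cover of $\mathrm{PSL}_2(\mathbb R)$, which acts transitively on $\mathbb R$ with solvable stabilizers. ∎

## 4. Games without approximate equilibria.

By a *route* we mean a series of pipes leading from one player's source to a common market. Our main result is the following.

**Theorem 4.1** (dichotomy for rational sinusoidal profiles). *Let $v_1,\dots,v_E$ be rational sinusoidal profiles.*

1. *If $\Gamma_0$ is not dense in $\mathrm{PSL}_2(\mathbb R)$, every game satisfying Assumption 2.1 has gap zero, for every network with these profiles and every horizon.*
2. *If $\Gamma_0$ is dense, there are a network of $2E+9$ routes, a horizon $T$, a two-player game, and $c>0$ such that*
$$\widehat V(u)\ge c\qquad\forall u\in C.$$
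*Each player has one scalar control with values in $[0,1]$, the state constraint is redundant, $\alpha_i>0$, and $K^i,y_d^i$ are polynomials in $t$. The gap remains positive under small changes of $\alpha_i$ and small $L^2$-changes of $K^i$ and $y_d^i$.*

Part 1 is contained in Corollary 3.3. For part 2, we construct a map without approximate fixed points and then realize it through best responses.

### 4.1. A map without approximate fixed points.

Let $\mathbb T$ be a circle, with length normalized to one. Let $\mathcal G$ be a group of orientation-preserving $C^1$-diffeomorphisms of $\mathbb T$.

*Assumption* 4.2.

1. (Expansion) For every $\eta>0$ there is a finite $\mathcal F\subset\mathcal G$ such that $|\bigcup_{g\in\mathcal F}g^{-1}A|\ge1/2$ for all measurable $A$ with $|A|\ge\eta$.
2. (Compression) For every $M\in\mathbb N$ there are a finite partition of $\mathbb T$ into arcs and injective maps $\iota_1,\dots,\iota_M:\mathbb T\to\mathbb T$ with disjoint images. On each arc, each $\iota_m$ agrees with an element of $\mathcal G$ and satisfies $1/(2M)\le\iota_m'\le1/M$.

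The second condition implies

$$\int_{\mathbb T}\frac1M\sum_{m=1}^Mh(\iota_mt)\,dt\le2\int_{\mathbb T}h\,dt\qquad\text{for measurable }h\ge0. \tag{7}$$

Let $\chi(s):=\operatorname{dist}(s,2\mathbb Z)\in[0,1]$. The next lemma turns a small difference in one coordinate into a large average difference.

**Lemma 4.3.** *Let $k\in\mathbb N$ and $\theta>0$. For arbitrarily large $M$ there are affine functions $\ell_1,\dots,\ell_M$ on $\mathbb R^k$ such that*

$$\frac1M\sum_{m=1}^M|\chi(\ell_m(x))-\chi(\ell_m(x'))|\ge\frac14\qquad\text{if }x,x'\in[0,1]^k,\ |x-x'|_\infty\ge\theta.$$

*Proof.* Let $\ell(x)=a\cdot x+b$, with $(a,b)$ uniformly distributed on $[0,20/\theta]^k\times[0,2]$. Modulo $2$, the variable $\ell(x)$ is uniform and independent of $a$.

Choose $j$ with $|x_j-x_j'|\ge\theta$ and condition on the coordinates of $a$ other than $a_j$. Then $a\cdot(x'-x)$ is uniform on an interval of length at least $20$. Its density modulo $2$ is therefore at least $9/10$ of the uniform density. The same bound follows for the joint density of $(\ell(x),\ell(x'))$ modulo $2$.

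Two independent uniform variables on $[0,1]$ have mean distance $1/3$. Thus the mean of $|\chi(\ell(x))-\chi(\ell(x'))|$ is at least $3/10$. The integrand is Lipschitz in $(a,b)$, uniformly in $x,x'$, so a fine Riemann sum with equal weights is at least $1/4$ for all admissible pairs. Repeating its terms makes $M$ as large as desired. ∎

**Theorem 4.4** (positive minimal displacement). *Under Assumption 4.2 there are a finite set $W\subset\mathcal G$ and step functions $f$ and $c_g$, $g\in W$, such that the map*

$$\Theta u:=\chi\Big(f+\sum_{g\in W}c_g\,(u\circ g)\Big) \tag{8}$$

*satisfies $\|u-\Theta u\|\ge10^{-3}$ for every measurable $u:\mathbb T\to[0,1]$.*

The map will spread any irregularity of $u$ over half of the circle, amplify it, and move it to a finer scale. An approximate fixed point would then be irregular at all scales.

*Proof. Step 1: Construction.* Put $\delta:=10^{-3}$ and $\theta:=\delta/2$. We make the following choices in order.

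- Choose $\mathcal F$ by the expansion property with $\eta=\delta^2/2$. Choose $\Lambda\ge1$ with $(g^{-1})'\le\Lambda$ for all $g\in\mathcal F$.
- Apply Lemma 4.3 with $k=|\mathcal F|+1$ and $M\ge1000\Lambda$.
- Choose $\iota_1,\dots,\iota_M$ by the compression property. Let $n$ be the number of arcs in their partition.
- Choose an integer $r_0\ge20n\Lambda$ such that each $(g^{-1})'$, $g\in\mathcal F$, varies by at most a factor of $2$ on arcs of length $1/r_0$.

Let $\mathcal P_r$ be the partition of $\mathbb T$ into $r$ equal arcs starting at $0$. Let $\sigma$ equal $0$ on the first half and $1$ on the second half of each arc of $\mathcal P_{r_0}$. Define

$$U(t):=\big(\sigma(t),(u(gt))_{g\in\mathcal F}\big)\in[0,1]^k,\qquad \Theta u(\iota_mt):=\chi(\ell_m(U(t))),$$

and put $\Theta u:=0$ outside the images of the $\iota_m$. Since $\iota_m^{-1}$ is piecewise in $\mathcal G$, this map has the form (8).

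Let $d_r(u)$ be the $L^2$-distance from $u$ to the functions that are constant on each arc of $\mathcal P_r$. We call $u$ *rough at level $r$* if there is a measurable set $D$ with $|D|\ge1/2$ such that every $t\in D$ lies in an arc $I_t$ satisfying

$$|I_t|\le\Lambda/r,\qquad\big|\{t'\in I_t:|U(t')-U(t)|_\infty\ge\theta\}\big|\ge|I_t|/4. \tag{9}$$

Because of the component $\sigma$, every $u$ is rough at level $r_0$.

*Step 2: If $r\ge r_0$ and $d_r(u)\ge\delta$, then $u$ is rough at level $r$.* On each arc of $\mathcal P_r$, let $w$ equal a median of $u$. Put $A:=\{|u-w|\ge\theta\}$. Then

$$\delta^2\le\|u-w\|^2\le|A|+\theta^2,$$

so $|A|\ge\delta^2/2$. Hence $D:=\bigcup_{g\in\mathcal F}g^{-1}A$ has measure at least $1/2$.

Given $t\in D$, choose $g\in\mathcal F$ and $I\in\mathcal P_r$ with $gt\in A\cap I$. By the median property, $|u-u(gt)|\ge\theta$ on at least half of $I$. By the choice of $\Lambda$ and $r_0$, the arc $I_t:=g^{-1}I$ satisfies (9).

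*Step 3: If $r\ge r_0$ and $u$ is rough at level $r$, then $d_{2r}(\Theta u)\ge2\delta$.* Let $w$ be constant on each arc of $\mathcal P_{2r}$, and put

$$h:=|\Theta u-w|,\qquad\bar h(t):=\frac1M\sum_mh(\iota_mt).$$

Jensen's inequality and (7) give $\|\bar h\|\le\sqrt2\,\|h\|$.

Let $Z$ be the closed $\Lambda/(Mr)$-neighborhood of the endpoints of $\mathcal P_{2r}$. Let $Z'$ be the closed $\Lambda/r$-neighborhood of the $n$ endpoints of the partition for the $\iota_m$. Then

$$|Z|\le4\Lambda/M\le0.004,\qquad|Z'|\le2n\Lambda/r\le0.1.$$

Let $t\in D\setminus Z'$. Each $\iota_m$ maps $I_t$ onto an arc of length at most $\Lambda/(Mr)$, and $w$ is constant on this arc unless $\iota_mt\in Z$. Since $0\le\Theta u\le1$, it follows that

$$|\Theta u(\iota_mt')-\Theta u(\iota_mt)|\le h(\iota_mt')+h(\iota_mt)+\mathbf 1_Z(\iota_mt)\qquad\forall t'\in I_t.$$

Average over $m$ and over $t'\in I_t$. Lemma 4.3 and (9) yield

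$$\frac1{16}\le\mathcal M\bar h(t)+\bar h(t)+\frac1M\sum_m\mathbf 1_Z(\iota_mt),$$

where $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator on $\mathbb T$. This operator has weak type $(1,1)$ with constant $2$, and hence $L^2$-norm at most $4$. Integrating over $D\setminus Z'$ and using (7), we find

$$\frac{0.4}{16}\le5\|\bar h\|+2|Z|\le5\sqrt2\,\|h\|+0.008.$$

Thus $\|h\|\ge0.002=2\delta$.

*Step 4: Conclusion.* Suppose that $\|u-\Theta u\|<\delta$. If $u$ is rough at level $r\ge r_0$, Step 3 gives $d_{2r}(u)\ge\delta$. By Step 2, $u$ is then rough at level $2r$. Starting from $r_0$, we obtain $d_{2^jr_0}(u)\ge\delta$ for all $j\ge1$. This is impossible, since $d_r(u)\to0$ for every $u\in L^2(\mathbb T)$. ∎

### 4.2. Expansion and compression by travel maps.

For the rest of section 4, the profiles are rational and $\Gamma_0$ is dense. Choose $p\in\mathbb N$ such that every $q_e:=p/\tau_e$ is an integer. Since $\int_t^{t+p}v_e=q_e$, we have

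$$\varphi_e^{q_e}(t)=t+p,\qquad t<\varphi_e(t)\le t+p. \tag{10}$$

Let $\mathcal G$ be the group induced by $\Gamma$ on $\mathbb T:=\mathbb R/p\mathbb Z$. We use the following theorem of Boutonnet, Ioana, and Salehi Golsefidy.

**Theorem 4.5** (local spectral gap [5, Theorem A]). *Let $G$ be a connected simple Lie group and $\mathcal G$ a dense subgroup. Suppose that all $\operatorname{Ad}(g)$, $g\in\mathcal G$, have algebraic entries in some fixed basis of the Lie algebra. Let $\mathcal B\subset G$ be compact with nonempty interior. Then there are a finite set $\mathcal F_0\subset\mathcal G$ and $c_0>0$ such that, with respect to Haar measure,*

$$\|\xi\|_{L^2(\mathcal B)}\le c_0\sum_{g\in\mathcal F_0}\|\xi(g^{-1}\cdot)-\xi\|_{L^2(\mathcal B)}$$

*for all $\xi\in L^2(G)$ with $\int_{\mathcal B}\xi=0$.*

**Lemma 4.6.** *The group $\mathcal G$ satisfies Assumption 4.2.*

*Proof.* Let $G$ be the group of all lifts to $\mathbb T$ of elements of $\mathrm{PSL}_2(\mathbb R)$. It is a connected $p$-fold cover of $\mathrm{PSL}_2(\mathbb R)$ and contains all rotations of $\mathbb T$. The closure of $\mathcal G$ projects onto $\mathrm{PSL}_2(\mathbb R)$, so it has dimension three and equals $G$. By (4), Theorem 4.5 applies.

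*Expansion.* Choose $\mathcal B$ invariant under left multiplication by rotations. The map $h\mapsto h(0)$ then sends Haar measure on $\mathcal B$ to a multiple of Lebesgue measure. Enlarge $\mathcal F_0$ so that it is symmetric and contains the identity.

Given $A\subset\mathbb T$, let $\xi(h)=\mathbf 1_A(h(0))-|A|$ on $\mathcal F_0\mathcal B$, and let $\xi=0$ elsewhere. Theorem 4.5 gives

$$\big(|A|(1-|A|)\big)^{1/2}\le c_0\sum_{g\in\mathcal F_0}|gA\,\triangle\,A|^{1/2}.$$

Moreover, $|A\setminus gA|\le\|g'\|_\infty|g^{-1}A\setminus A|$. Each $|gA\,\triangle\,A|$ is therefore at most a constant times $|\mathcal F_0A\setminus A|$. Hence there is $c_1>0$ with $|\mathcal F_0A|\ge(1+c_1)|A|$ whenever $|A|\le1/2$. A sufficiently high power of $\mathcal F_0$ serves as $\mathcal F$.

*Compression.* Choose $h\in G$ with $h'(0)=3/(4M)$. Choose $n\ge2$ such that $1/(2M)<h'<1/M$ on the closed arc of length $1/n$ centered at $0$. Assign to each pair $(I,m)$, with $I\in\mathcal P_n$ and $1\le m\le M$, its own arc of $\mathcal P_{nM}$.

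Composing $h$ with two rotations gives an element of $G$ that maps $\bar I$ into the interior of the assigned arc and obeys the strict derivative bounds on $\bar I$. These conditions are open in $G$, so an element of $\mathcal G$ satisfies them. We take this element as $\iota_m$ on $I$. ∎

### 4.3. Construction of the game.

Let $\Theta$ be given by Theorem 4.4, and let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$.

*Proof of Theorem 4.1, part 2. Step 1: Evaluating $\Theta$ by elementary operations.* By (10), each $\varphi_e$ has finite order on $\mathbb T$. Every element of $\mathcal G$ is therefore a product of the maps $\varphi_e^{-1}$. Thus there are $g_1,\dots,g_n\in\{\varphi_1^{-1},\dots,\varphi_E^{-1}\}$ such that, with

$$h_j:=g_{j+1}\circ\dots\circ g_n\quad(0\le j<n),\qquad h_n:=\mathrm{id},$$

every element of $W$ occurs among $h_1,\dots,h_n$. Inserting zero coefficients, we write

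$$\Theta w=\chi\Big(f+\sum_{j=1}^nc_j\,(w\circ h_j)\Big).$$

Choose $m\ge2$ with $\|f\|_\infty+\sum_j\|c_j\|_\infty\le2^{m-1}$. Put $\beta_j:=2^{-m}c_j\circ h_j^{-1}$ and $s:=n+m$. Consider the following system for functions $w_j,z_j,\tilde z_j:\mathbb T\to[0,1]$, $0\le j\le s$:

$$
\begin{aligned}
z_0&=\Pi\big(\tfrac12+2^{-m}f\circ h_0^{-1}\big),&\tilde z_0&=0,\\
z_j&=\Pi(z_{j-1}\circ g_j+\beta_jw_j),&\tilde z_j&=0&&(1\le j\le n),\\
z_j&=\Pi(2z_{j-1}-2\tilde z_{j-1}),&\tilde z_j&=\Pi(2z_{j-1}-2\tilde z_{j-1}-1)&&(n<j\le s),\\
w_s&=\Pi(z_s-\tilde z_s),&w_j&=\Pi(w_{j+1})&&(0\le j<s).
\end{aligned} \tag{11}
$$

Suppose first that all $w_j$ equal $w$ and that the first three lines hold. By the choice of $m$, the projections in the first two lines are inactive, and

$$z_n=\tfrac12+2^{-m}\Big(f+\sum_jc_j\,(w\circ h_j)\Big).$$

We have $\chi(2z)=\Pi(2z)-\Pi(2z-1)$ on $[0,1]$ and $\chi(2\chi(z))=\chi(2z)$ on $\mathbb R$. Since $2^{m-1}$ is even, it follows that

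$$z_s-\tilde z_s=\chi(2^mz_n)=\Theta w.$$

Now suppose that all equations in (11) hold up to $L^2$-errors of at most $\varepsilon$. Every right-hand side is Lipschitz in $L^2$. The last line gives $w_j=w_s+O(\varepsilon)$. Induction on $j$ then gives $z_s-\tilde z_s=\Theta w_s+O(\varepsilon)$, and so $\|w_s-\Theta w_s\|=O(\varepsilon)$. The constants do not depend on the unknown functions. By Theorem 4.4, the residual of (11) is bounded below by a positive constant.

*Step 2: Placing the unknowns on the time axis.* List the unknowns in the order $w_0,z_0,\tilde z_0,w_1,z_1,\tilde z_1,\dots$, and place them on consecutive intervals $[kp,(k+1)p)$, $k\ge0$. Together they form one function $w:(0,L)\to[0,1]$, where $L:=3(s+1)p$.

In (11), each unknown depends only on unknowns at most four places earlier or three places later. A composition with $\varphi_e^{-1}$ occurs only for the unknown three places earlier. By (10), $\varphi_e^{-1}(t)$ lies in the same interval as $t$ or in the preceding one. Hence (11) takes the form $w=\Pi(Pw+b)$, where

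$$Pw(t)=\sum_{j=-4}^{3}P_j(t)\,w(t+jp)+\sum_{e=1}^E\sum_{j=2}^3P_{e,j}(t)\,w\big(\varphi_e^{-1}(t)-jp\big). \tag{12}$$

Here $b,P_j,P_{e,j}$ are step functions, and a coefficient vanishes whenever the corresponding argument leaves $(0,L)$. Step 1 provides $c_2>0$ with

$$\|w-\Pi(Pw+b)\|_{L^2(0,L)}\ge c_2\qquad\text{for all measurable }w:(0,L)\to[0,1]. \tag{13}$$

*Step 3: The network.* By (10), a series of $jq_1$ pipes with profile $v_1$ delays its input by exactly $jp$. Player 1 feeds one route, with delay $4p$. Player 2 feeds equal shares of $u_2$ into $2E+8$ routes:

- eight routes with delays $p,2p,\dots,8p$;
- for each $e$, two routes consisting of one pipe with profile $v_e$ followed by a delay of $6p$ or $7p$.

Let $T:=L+4p$, impose $0\le u_i\le1$, and take all entries of $\psi$ equal to $2$. The state constraint is then redundant.

Up to constant factors, the outflows at time $t+4p$ are $u_1(t)$ and all the values of $u_2$ occurring in (12), including $u_2(t)$. We can therefore choose step functions $K^i,y_d^i$, vanishing on $(0,4p)$, such that for $\alpha_1=\alpha_2=0$

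$$J_1(u)=\tfrac12\|u_1-Pu_2-b\|_{L^2(0,L)}^2,\qquad J_2(u)=\tfrac12\|u_2-u_1\|_{L^2(0,L)}^2.$$

On $(0,L)$, player 1 can deviate to $\Pi(Pu_2+b)$, and player 2 can deviate to $u_1$. For $a\in[0,1]$ and $x\in\mathbb R$ we have $|a-x|^2-|\Pi x-x|^2\ge|a-\Pi x|^2$. With norms taken on $(0,L)$, (13) gives

$$
\begin{aligned}
\widehat V(u)&\ge\tfrac12\|u_1-\Pi(Pu_2+b)\|^2+\tfrac12\|u_2-u_1\|^2\\
&\ge\tfrac14\|u_2-\Pi(Pu_2+b)\|^2\ge c_2^2/4.
\end{aligned}
$$

*Step 4: Perturbation.* If both objectives change by at most $\eta$ uniformly on $C$, then $\widehat V$ changes by at most $4\eta$. All controls and outflows take values in $[0,1]$. This estimate therefore covers small changes of $\alpha_i$ and small $L^2$-changes of $K^i$ and $y_d^i$. In particular, we may pass to positive $\alpha_i$ and polynomial coefficients. ∎

*Remark* 4.7. The positive gap is not stable under arbitrary uniform perturbations of the velocities, since piecewise constant approximations fall under Corollary 3.3. Such approximations thus create approximate equilibria that the original game does not have.

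## 5. Applications.

### 5.1. Weakly modulated velocities.

The density condition is easy to check for small amplitudes.

**Corollary 5.1** (weak modulation). *There is an absolute constant $\kappa_0>0$ with the following property. Let the profiles be rational and sinusoidal, with $\kappa_e\le\kappa_0$ and $2\tau_e\notin\mathbb Z$ for all $e$. Then all games satisfying Assumption 2.1, on all networks and horizons, have gap zero if and only if the profiles are proportional.*

*Proof.* Sufficiency is part of Corollary 3.3. For necessity, view $A_e$ as an isometry of the hyperbolic upper half-plane. It is a rotation of order at least three about the point $Q_e(\mathrm i/\lambda_e)$, which has distance $\log\lambda_e$ from $\mathrm i$.

If the profiles are not proportional, two of these centers differ. Then $\Gamma_0$ fixes no point of the half-plane and preserves no set of one or two boundary points. It is therefore nonelementary and contains a free group of rank two. In particular, it is neither solvable nor virtually nilpotent.

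By the Margulis lemma [2, Chapter D], there is $\mu>0$ such that every discrete group generated by isometries moving a given point by less than $\mu$ is virtually nilpotent. Each $A_e$ moves $\mathrm i$ by at most $2\log\lambda_e$. For small $\kappa_0$, the group $\Gamma_0$ is therefore not discrete. Hence it is dense, and Theorem 4.1 applies. ∎

*Example* 5.2. Let $\kappa\in(0,0.94)$ be rational, and take

$$v_1(t)=4,\qquad v_2(t)=\frac{4\sqrt{1-\kappa^2}}{1+\kappa\cos2\pi t}.$$

These velocities have the same mean. By (4),

$$\operatorname{tr}(A_1A_2)=1-(1-\kappa^2)^{-1/2}\in(-2,0),$$

so $A_1A_2$ is a rotation. If it had finite order, its trace would be an algebraic integer, and the rational number $(1-\kappa^2)^{-1}$ would be an integer. For $\kappa=a/b$ in lowest terms this forces $b^2-a^2=1$, which is impossible.

Thus $\Gamma_0$ is not discrete. It is not solvable either, as in the preceding proof. Part 2 of Theorem 4.1 therefore applies for every such $\kappa$.

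### 5.2. The compactness assumption.

If nonlocal observations and general convex control sets are allowed, the counterexample gives a converse to the existence theorem of [9] in Hilbert spaces. The implication from 3 to 1 below is standard; cf. [9, 10].

**Corollary 5.3** (necessity of compactness). *Let $U_1,\dots,U_N,Y$ be Hilbert spaces and let $S_i\in\mathcal L(U_i,Y)$. Consider all games with nonempty, bounded, closed, convex strategy sets and objectives*

$$\tfrac12\Big\|K^i\sum_jS_ju_j-y_d^i\Big\|^2+\tfrac{\alpha_i}2\|u_i\|_{U_i}^2,\qquad\alpha_i>0,$$

*where $K^i$ is any bounded linear map from $Y$ into a Hilbert space. The following are equivalent:*

1. *All these games have a Nash equilibrium.*
2. *All these games have gap zero.*
3. *At most one $S_i$ is noncompact.*

*Proof.* Under condition 3, the operators $(K^iS_i)^*K^iS_j$ with $i\ne j$ are compact. The best response map is then continuous and has relatively compact range. Schauder's theorem gives 1, which implies 2.

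Suppose that $S_1$ and $S_2$ are noncompact. There are orthonormal sequences $(e_n^i)_n$ in $U_i$, $i=1,2$, with $\inf_n\|S_ie_n^i\|_Y>0$. Their images converge weakly to zero. Selecting terms alternately, each almost orthogonal to its predecessors, we may assume that the images together form a Riesz sequence in $Y$.

Hence there are linear isometries $I_i:L^2(0,T)\to U_i$ and bounded linear maps $L_i:Y\to L^2(0,T)$ with $L_iS_jI_j=\delta_{ij}\,\mathrm{id}$ for $i,j\in\{1,2\}$. Transfer the strategy sets of Theorem 4.1, part 2, by the $I_i$. Compose the control-to-observation maps of that game with $(L_1,L_2)$, and give all other players the strategy set $\{0\}$. The resulting game has the same positive gap. ∎

### 5.3. Mixed strategies and viscosity.

Consider the game and the constant $c$ of Theorem 4.1, part 2. For $\varepsilon>0$, its viscous version is obtained by using, in each pipe with inflow $g$, the equations

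$$y_t+vy_x-\varepsilon y_{xx}=0,\qquad(vy-\varepsilon y_x)(0,t)=v(t)g(t),\qquad y_x(1,t)=0,\qquad y(x,0)=0.$$

This is the regularization of [9, section 5.2], here with a flux condition at the inlet and free outflow.

**Corollary 5.4.** *For this game the following hold:*

1. *For every pair of independent mixed strategies, some player can reduce their expected cost by at least $c/2$.*
2. *For every $\varepsilon>0$, the viscous game has a Nash equilibrium. At each such equilibrium, some player can gain at least $c/2$ in the inviscid game.*

*Proof.* Let $u_1,u_2$ be independent random admissible controls with means $\bar u_1,\bar u_2$. For fixed $u_i$ and $w_i$, the difference $J_i(u_i,u_{-i})-J_i(w_i,u_{-i})$ is affine in $u_{-i}$. Independence and Jensen's inequality give

$$\mathbb E\big[J_i(u)-J_i(w_i,u_{-i})\big]\ge J_i(\bar u)-J_i(w_i,\bar u_{-i}).$$

Since $\widehat V(\bar u)\ge c$, assertion 1 follows.

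For $\varepsilon>0$, the map $g\mapsto y$ is bounded from $L^2(0,T)$ into $L^2(0,T;H^1(0,1))\cap H^1(0,T;H^1(0,1)^*)$. By the Aubin–Lions lemma, $g\mapsto y(1,\cdot)$ is compact on $L^2(0,T)$. Each route is a composition of such maps, so Corollary 5.3 provides an equilibrium. It belongs to $C$, where the inviscid merit function is at least $c$. ∎
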